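\documentclass[10pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\A}{\mathbb A}
\newcommand{\X}{\mathcal X}
\newcommand{\Ge}{\mathcal G}
\newcommand{\Ms}{\mathcal M_S}
\newcommand{\Real}{\operatorname{Re}}

\title[A short proof of sharp history-length dependence]{A Short Proof of the Sharp History-Length Dependence of Decay Rates for a Damped Boundary-Memory Euler--Bernoulli Beam}
\author{Claude}
\date{Autonomous unpublished manuscript}
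\keywords{Optimal exponential decay, history truncation, Euler--Bernoulli beam, Galerkin approximation}

\begin{document}

\begin{abstract}
Consider an Euler--Bernoulli beam whose boundary memory has a polynomial kernel and is cut off at age $S$. Under positive distributed damping and positive definite boundary damping, Bomisso proved that the best exponential decay rate with a fixed prefactor is of order $1/S$, both for the beam and for its Hermite--$\mathbb P_1$ approximations with small history step. We give a short, self-contained proof. Optimality comes from a single ramp function that already lies in the finite element space, so no interpolation estimate and no moment cancellation is needed. One static problem yields generation and both bounds for the resolvent at zero, and one integrated multiplier identity yields the decay. The proof allows semidefinite boundary damping, every prefactor larger than one, and every history step $h\le S/2$. For the continuous beam with positive definite boundary damping, we also obtain the same rate without distributed damping, for any stiffness of the tip spring.
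\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In the framework of Dafermos \cite{Dafermos}, the past of a system with memory is stored in an extra variable that obeys a transport equation. This transport limits the decay of the whole system. Chepyzhov and Pata \cite{ChepyzhovPata} used it to find a condition on the kernel that is necessary for exponential stability. Conti, Dell'Oro and Pata \cite{ContiDellOroPata} bounded the viscoelastic semigroup from below by the translation semigroup, and Bomisso \cite{BomissoTransfer} extended the comparison to weighted histories. Lazzari and Nibbi \cite{LazzariNibbi} related the exponential decay of a beam with boundary memory to that of its kernel.

Finite histories and their approximation were studied by Fabiano and Ito \cite{FabianoIto} and by Conti, Marchini and Pata \cite{ContiMarchiniPata}. Bomisso \cite[Theorem~3.14]{Bomisso} found the exact order of the decay rate for a damped beam whose polynomial boundary memory is restricted to ages in $(0,S)$. The rate is of order $1/S$, uniformly over Galerkin approximations with small history step. Most of that proof concerns optimality, since the discrete transport has no representation by characteristics. Two smooth bumps are combined so that their memory moment vanishes, and two derivatives of the result are estimated \cite[Lemma~3.3]{Bomisso}. This packet is interpolated in a weighted norm \cite[Lemma~3.7]{Bomisso}. Interpolation destroys the cancellation, which is then restored by a third bump \cite[Theorem~3.8 and Proposition~3.9]{Bomisso}.

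We show that all these steps can be omitted. The moment need not vanish, because a static deflection of the beam balances the memory force. The deflection adds to the norm of the state and adds nothing to its residual. The history need not be smooth or compactly supported either. We take the ramp $(s-a)_+$, where $a$ is a mesh node in the middle half of $(0,S)$. For the continuous generator, and for each Galerkin generator with history step $h\le S/2$, this gives
\[
 \|\A^{-1}\|\ge 2^{-p-4}S
 \quad\text{and}\quad
 \|e^{t\A}\|\ge1-2^{p+4}\,t/S,
\]
where $p>1$ is the exponent of the kernel. The same static problem proves generation, so the resolvent equation at $\lambda>0$ never has to be solved. With positive distributed damping, an integrated multiplier identity gives $\|e^{t\A}\|^2\le C_0(1+S)/t$. These estimates prove Theorem~\ref{thm:main}, which contains \cite[Theorem~3.14]{Bomisso}. The resolvent and plateau bounds of \cite[Theorem~3.11 and Corollary~3.13]{Bomisso} are recovered on the way. The thresholds $S\ge S_0>2$ and $h\le h_0\le1$ of that paper become $S>2$ and $h\le S/2$, and the boundary damping may be degenerate.

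The model, the transport inequality, the triangular solution of the static problem and the passage from a small residual to optimality are those of \cite{Bomisso}. The static deflection also occurs there, in Appendix~A, but is not used for optimality. Our decay proof starts from the same classical multiplier as \cite{Bomisso}. We integrate it in time, as in \cite{Komornik}, instead of tuning a Lyapunov functional. Deducing generation from invertibility at zero is a standard device \cite{LiuZheng}. Every step is proved below, apart from elementary Hilbert and Sobolev space facts and the Lumer--Phillips theorem. Section~\ref{sec:model} sets up both generators in one notation. Section~\ref{sec:time-scale} proves the main theorem. Appendix~\ref{app:boundary}, which is not needed for it, treats the continuous beam without distributed damping.

\section{The beam with truncated boundary memory}
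\label{sec:model}

\subsection{The model and the Galerkin spaces}

Fix $L>0$, $b>0$ and $p>1$, and let $S>2$. The kernel $\kappa(s)=b(1+s)^{-p}$ has density
\[
 m(s)=-\kappa'(s)=pb(1+s)^{-p-1}.
\]
The displacement $w(x,t)$ and the history $z(t,s)$ satisfy
\[
 \begin{cases}
 w_{tt}+w_{xxxx}+\zeta w_t=0, & 0<x<L,\\
 w=w_x=0, & x=0,\\
 w_{xx}+\delta^{(1)}w_t+\delta^{(2)}w_{tx}+\delta^{(3)}w_x=0, & x=L,\\
 w_{xxx}=\gamma(w_t+J_Sz), & x=L,\\
 z_t+z_s=w_t(L,t),\quad z(t,0)=0, & 0<s<S,
 \end{cases}
\]
where $J_Sz=\int_0^Smz\,ds$. As in \cite{Bomisso}, we assume throughout that
\begin{equation}
 \zeta\ge0,\qquad\delta^{(1)}\ge0,\qquad\delta^{(3)}\ge0,\qquad\gamma>0
 \quad\text{and}\quad 4\gamma\delta^{(2)}\ge(\delta^{(1)})^2.
 \label{eq:structural}
\end{equation}
The letter $C$ denotes positive constants that depend only on $L$, $b$, $p$ and the coefficients in \eqref{eq:structural}. They never depend on $S$ or on a mesh.

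All spaces are complex, and inner products are linear in the first argument. Let $\Ms=L^2((0,S);m\,ds)$. Equip $H_E^2=\{w\in H^2(0,L):w(0)=w'(0)=0\}$ with the inner product
\[
 a_0(w,\phi)=(w'',\phi'')_{L^2}+\delta^{(3)}w'(L)\overline{\phi'(L)}.
\]
The clamped conditions and $\int_0^Sm\le b$ give, for $\phi\in H_E^2$ and $z\in\Ms$,
\begin{equation}
 \|\phi\|_{C^1[0,L]}\le C\|\phi\|_{a_0},\qquad
 \|1\|_{\Ms}\le\sqrt b\quad\text{and}\quad|J_Sz|\le\sqrt b\,\|z\|_{\Ms}.
 \label{eq:traces}
\end{equation}
A state is a triple $U=(w,v,z)$, in which $v$ is the velocity. Its norm is given by
\[
 \|U\|^2=\|w\|_{a_0}^2+\|v\|_{L^2}^2+\gamma\|z\|_{\Ms}^2.
\]
When $v\in H_E^2$, we abbreviate the two tip loads by
\[
 r=\delta^{(1)}v(L)+\delta^{(2)}v'(L)\quad\text{and}\quad\sigma=\gamma\bigl(v(L)+J_Sz\bigr).
\]

Two cases are treated together. In the \emph{continuous case}, $V=H_E^2$, $Y=\Ms$ and $\X=V\times L^2(0,L)\times Y$. In the \emph{Galerkin case}, $\X=V\times V\times Y$, where $V\subset H_E^2$ is the space of clamped $C^1$ piecewise cubics on any mesh of $[0,L]$, and $Y$ is the space of continuous piecewise affine functions vanishing at $0$ on any mesh of $[0,S]$. The largest cell length of the latter mesh is $h$. In both cases, let $P$ be the orthogonal projection of $\Ms$ onto $Y$, and set
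\[
 \Ge z=-Pz',\quad\text{with}\quad D(\Ge)=\{z\in Y\cap H^1(0,S):z(0)=0\}.
\]
We define the operator $\A$ by its graph. For $U=(w,v,z)$ and $F=(f,g,\vartheta)$ in $\X$, the relations $U\in D(\A)$ and $\A U=F$ mean that $z\in D(\Ge)$ and
\begin{align}
 v&=f,\label{eq:A1}\\
 \Ge z&=\vartheta-v(L)P1,\label{eq:A2}\\
 a_0(w,\phi)&=-(g+\zeta v,\phi)_{L^2}-r\,\overline{\phi'(L)}-\sigma\,\overline{\phi(L)},
 \quad\text{for all }\phi\in V.\label{eq:A3}
\end{align}
In the Galerkin case, this is the definition of the operator $\A_{\kappa,S}^{h_x,h}$ of \cite{Bomisso}. In the continuous case, \eqref{eq:A3} is equivalent to
\begin{equation}
 w\in H^4(0,L),\quad g=-w^{(4)}-\zeta v,\quad
 w''(L)+\delta^{(3)}w'(L)=-r\quad\text{and}\quad w'''(L)=\sigma.
 \label{eq:strong}
\end{equation}
Indeed, tests in $C_c^\infty(0,L)$ give the first two conditions. Two integrations by parts then identify \eqref{eq:A3} with the last two, since $\phi(L)$ and $\phi'(L)$ are arbitrary. Thus $\A$ is the operator $\A_{\kappa,S}$ of \cite{Bomisso}.

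\subsection{Dissipativity, inversion and generation}

For $v\in H_E^2$, put $\alpha=\delta^{(1)}/(2\gamma)$ and $u=v(L)+\alpha v'(L)$. Completing the square in the boundary damping form and using \eqref{eq:structural}, we find
\begin{equation}
 Q(v):=\gamma|v(L)|^2+\Real\bigl(r\,\overline{v'(L)}\bigr)
 =\gamma|u|^2+(\delta^{(2)}-\gamma\alpha^2)|v'(L)|^2\ge\gamma|u|^2.
 \label{eq:square}
\end{equation}
This form is positive definite in $(v(L),v'(L))$ exactly when $4\gamma\delta^{(2)}>(\delta^{(1)})^2$.

\begin{lemma}[Dissipation]
\label{lem:dissipation}
Every $z\in D(\Ge)$ satisfies
\begin{equation}
 -\Real(\Ge z,z)_{\Ms}\ge\frac1{1+S}\|z\|_{\Ms}^2,
 \label{eq:transport}
\end{equation}
and every $U=(w,v,z)\in D(\A)$ satisfies
\begin{equation}
 -\Real\langle\A U,U\rangle\ge\zeta\|v\|_{L^2}^2+Q(v)+\frac{\gamma}{1+S}\|z\|_{\Ms}^2.
 \label{eq:dissipation}
\end{equation}
\end{lemma}

\begin{proof}
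Since $Pz=z$ and $z(0)=0$, the left side of \eqref{eq:transport} equals
\[
 \Real(z',z)_{\Ms}=\frac12m(S)|z(S)|^2+\frac{p+1}2\int_0^S\frac{m(s)}{1+s}|z(s)|^2\,ds.
\]
As $p>1$, this proves \eqref{eq:transport}. Pairing \eqref{eq:A2} with $z$ and taking $\phi=v$ in \eqref{eq:A3}, we obtain
\[
 \langle\A U,U\rangle=a_0(v,w)-a_0(w,v)-\zeta\|v\|_{L^2}^2
 -r\,\overline{v'(L)}-\sigma\,\overline{v(L)}
 +\gamma v(L)\overline{J_Sz}+\gamma(\Ge z,z)_{\Ms}.
\]
The terms containing $a_0$ or $J_Sz$ cancel in the real part, and \eqref{eq:dissipation} follows.
\end{proof}

\begin{proposition}[Inversion and generation]
\label{prop:inverse}
The operators $\Ge:D(\Ge)\to Y$ and $\A:D(\A)\to\X$ are bijective, and
\begin{equation}
 \|\Ge^{-1}\|\le\|\A^{-1}\|\le C(1+S).
 \label{eq:inverse}
\end{equation}
Moreover, $\A$ generates a contraction $C_0$-semigroup on $\X$.
\end{proposition}

\begin{proof}
By \eqref{eq:transport}, $\|z\|_{\Ms}\le(1+S)\|\Ge z\|_{\Ms}$, so $\Ge$ is injective. It is onto by integration in the continuous case, and by dimension in the Galerkin case.

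Given $F\in\X$, solve \eqref{eq:A1} for $v$, then \eqref{eq:A2} for $z$, and finally \eqref{eq:A3} for $w$ by the Riesz theorem in $(V,a_0)$. Each step has exactly one solution, and \eqref{eq:traces} gives $\|U\|\le C(1+S)\|F\|$. If $F=(0,0,\vartheta)$, then $v=0$ and $z=\Ge^{-1}\vartheta$. Whatever the deflection $w$ is, we have
\[
 \|\A^{-1}F\|\ge\sqrt\gamma\,\|\Ge^{-1}\vartheta\|_{\Ms}
 \quad\text{and}\quad\|F\|=\sqrt\gamma\,\|\vartheta\|_{\Ms}.
\]
This proves \eqref{eq:inverse}.

For $0<\lambda<1/\|\A^{-1}\|$, a Neumann series shows that $\lambda I-\A=-(I-\lambda\A^{-1})\A$ is onto. The Lumer--Phillips theorem \cite[Section~1.4]{Pazy} states that a dissipative operator on a Hilbert space with this property for some $\lambda>0$ is densely defined and generates a contraction $C_0$-semigroup. It applies by \eqref{eq:dissipation}.
\end{proof}

\section{Resolvent growth and optimal time scale}
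\label{sec:time-scale}

\subsection{Ramp histories and the zero-frequency resolvent}

By \eqref{eq:inverse}, a lower bound for $\|\A^{-1}\|$ requires only one history that is large compared with its derivative. We set
\[
 C_*=2^{p+4}.
\]

\begin{theorem}[Linear growth of the inverse]
\label{thm:resolvent}
Assume \eqref{eq:structural} and, in the Galerkin case, $h\le S/2$. Then
\[
 S/C_*\le\|\A^{-1}\|\le CS.
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:inverse}. Choose $a\in[S/4,3S/4]$. In the Galerkin case take $a$ to be a mesh node, which is possible because $h\le S/2$. Then the ramp $z_a(s)=\max\{s-a,0\}$ belongs to $D(\Ge)$. Since $P$ is a contraction and $m$ decreases,
\[
 \|\Ge z_a\|_{\Ms}^2\le\|z_a'\|_{\Ms}^2\le m(a)(S-a)
 \quad\text{and}\quad
 \|z_a\|_{\Ms}^2\ge\tfrac13m(S)(S-a)^3.
\]
Now $m(a)\le4^{p+1}m(S)$ and $S-a\ge S/4$. Hence
\[
 \frac{\|\Ge z_a\|_{\Ms}^2}{\|z_a\|_{\Ms}^2}\le\frac{3\cdot4^{p+3}}{S^2}\le\frac{C_*^2}{S^2},
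\]
and \eqref{eq:inverse} gives $\|\A^{-1}\|\ge\|\Ge^{-1}\|\ge S/C_*$.
\end{proof}

\begin{corollary}[Plateau]
\label{cor:plateau}
Under the hypotheses of Theorem~\ref{thm:resolvent},
\[
 \|e^{t\A}\|\ge1-C_*t/S,\quad\text{for all }t\ge0.
\]
\end{corollary}

\begin{proof}
For each unit vector $U\in D(\A)$, contractivity gives
\[
 1-\|e^{t\A}\|\le\|e^{t\A}U-U\|=\Bigl\|\int_0^te^{\tau\A}\A U\,d\tau\Bigr\|\le t\|\A U\|.
\]
The infimum of $\|\A U\|$ over these vectors is $1/\|\A^{-1}\|\le C_*/S$.
\end{proof}

\subsection{The optimal time scale}

\begin{theorem}[Sharp mesh-uniform decay rate]
\label{thm:main}
Assume \eqref{eq:structural} and $\zeta>0$. For every $M>1$ there is $c>0$, independent of $S>2$ and of both meshes, such that in the continuous case and in every Galerkin case
\begin{equation}
 \|e^{t\A}\|\le Me^{-ct/(1+S)},\quad\text{for all }t\ge0.
 \label{eq:decay}
\end{equation}
For $M_*\ge M$, let $\omega_S(M_*)$ be the largest $\omega$ such that $\|e^{t\A}\|\le M_*e^{-\omega t}$ for all $t\ge0$. In the continuous case, and in the Galerkin case with $h\le S/2$,
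\begin{equation}
 \frac c{1+S}\le\omega_S(M_*)\le\frac{2C_*\log(2M_*)}S.
 \label{eq:rate}
\end{equation}
\end{theorem}

\begin{proof}
Let $U(t)=(w,v,z)=e^{t\A}U_0$ with $U_0\in D(\A)$, and put $E=\frac12\|U\|^2$. Then $U$ is of class $C^1$ in $\X$, equations \eqref{eq:A1}--\eqref{eq:A3} hold with $F=U_t$, and $E'=\Real\langle\A U,U\rangle\le0$.

\emph{Multiplier identity.} Set
\[
 K=\Real(v,w)_{L^2}+\tfrac12\Bigl(\zeta\|w\|_{L^2}^2+\gamma|w(L)|^2
 +(\delta^{(2)}-\alpha\delta^{(1)})|w'(L)|^2\Bigr).
\]
By \eqref{eq:traces}, $|K|\le CE$. Take $\phi=w$ and $g=v_t$ in \eqref{eq:A3}, and write $r=\delta^{(1)}u+(\delta^{(2)}-\alpha\delta^{(1)})v'(L)$. Since $w_t=v$ in $V$, we obtain
\[
 K'=\|v\|_{L^2}^2-\|w\|_{a_0}^2
 -\Real\bigl(\delta^{(1)}u\,\overline{w'(L)}+\gamma J_Sz\,\overline{w(L)}\bigr).
\]
Adding $2E$ cancels $\|w\|_{a_0}^2$. With $R=\|v\|_{L^2}+|u|+\|z\|_{\Ms}$, the bounds \eqref{eq:traces} therefore give
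\[
 2E+K'\le CR\|U\|\le E+CR^2.
\]
Because $\zeta>0$, \eqref{eq:square} and \eqref{eq:dissipation} show that $R^2\le-C(1+S)E'$. Thus
\begin{equation}
 E+K'\le-C(1+S)E'.
 \label{eq:multiplier}
\end{equation}

\emph{Decay.} As $E$ is nonincreasing and $|K|\le CE$, integration of \eqref{eq:multiplier} yields
\[
 tE(t)\le\int_0^tE(\tau)\,d\tau\le K(0)-K(t)+C(1+S)E(0)\le C_0(1+S)E(0),
\]
with $C_0$ independent of $S$ and of the meshes. By density, $\|e^{t\A}\|^2\le C_0(1+S)/t$ for $t>0$. In particular $\|e^{T\A}\|\le1/M$ for $T=C_0M^2(1+S)$. The semigroup property and contractivity give
\[
 \|e^{t\A}\|\le M^{-\lfloor t/T\rfloor}\le M^{1-t/T}.
\]
This is \eqref{eq:decay} with $c=(\log M)/(C_0M^2)$, and it implies the first inequality in \eqref{eq:rate}.

\emph{Optimality.} Suppose that $\|e^{t\A}\|\le M_*e^{-\omega t}$ for all $t\ge0$. At $t=S/(2C_*)$, Corollary~\ref{cor:plateau} gives $e^{\omega S/(2C_*)}\le2M_*$. This is the second inequality in \eqref{eq:rate}.
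\end{proof}

\begin{remark}[Slow states with the beam at rest]
\label{rem:pure}
The slow states of \cite{Bomisso} have $w=v=0$. Theorem~\ref{thm:main} does not need this property, but two ramps provide it. Choose $a_1\in[S/5,2S/5]$ and $a_2\in[3S/5,4S/5]$. In the Galerkin case, assume $h\le S/5$ and take both to be nodes. Put
\[
 z=z_{a_1}-\mu z_{a_2},\quad\text{with}\quad\mu=J_Sz_{a_1}/J_Sz_{a_2}.
\]
On $[S/5,S]$ we have $m(S)\le m\le5^{p+1}m(S)$. Hence $1\le\mu\le5^{p+3}$ and $\|z'\|_{\Ms}^2\le Cm(S)S$, while the interval $(a_1,a_2)$ alone gives $\|z\|_{\Ms}^2\ge\frac13m(S)(S/5)^3$. Since $J_Sz=0$, the state $U=(0,0,z)$ lies in $D(\A)$ and $\A U=(0,0,\Ge z)$. Thus $\|\A U\|\le C\|U\|/S$ and $\|e^{t\A}U\|\ge(1-Ct/S)\|U\|$.
\end{remark}

\section{Conclusion}

The time scale $S$ is fixed by two facts about the scalar transport operator. It dissipates at rate at least $1/(1+S)$, and it reduces the norm of a ramp by a factor of order $S$. The static problem transfers the second fact to the coupled system. When $\zeta>0$, the multiplier $w$ transfers the first. No approximation property of the Galerkin spaces enters, and optimality uses only one history node in $[S/4,3S/4]$. We have not addressed mesh-uniform decay for $\zeta=0$. Nor have we revisited the complementary results of \cite{Bomisso}, such as those on nonzero frequencies, on convergence as $S\to\infty$, and on pure tip-velocity feedback with $\zeta=0$.

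\appendix
\section{The continuous beam without distributed damping}
\label{app:boundary}

In \cite[Theorem~3.15]{Bomisso}, the classical multiplier $xw'$ (see \cite{ChenDelfourKrallPayre,Komornik}) gives the time scale $1+S$ for the continuous beam with $\zeta\ge0$, provided that $Q$ is positive definite and $\delta^{(3)}L\le2$. Adding a quadratic polynomial to the multiplier removes the last restriction.

\begin{theorem}[Time scale under boundary damping]
\label{thm:boundary}
Assume \eqref{eq:structural} and $4\gamma\delta^{(2)}>(\delta^{(1)})^2$. In the continuous case, the conclusions of Theorem~\ref{thm:main} hold for every $\zeta\ge0$ and every $\delta^{(3)}\ge0$.
\end{theorem}

\begin{proof}
Keep $U$ and $E$ from the proof of Theorem~\ref{thm:main}. Write $\theta=w'(L)$, and now set
\[
 \psi=xw'+\tfrac12\delta^{(3)}\theta x^2,\qquad K=2\Real(v,\psi)_{L^2}
 \quad\text{and}\quad R=\zeta\|v\|_{L^2}+|v(L)|+|v'(L)|+\|z\|_{\Ms}.
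\]
By \eqref{eq:traces}, $\|\psi\|_{C[0,L]}\le C\|w\|_{a_0}$, $|K|\le CE$ and $|r|+|\sigma|\le CR$. Since $Q$ is positive definite, \eqref{eq:dissipation} gives $R^2\le-C(1+S)E'$.

\emph{Elastic term.} By \eqref{eq:strong}, $\psi\in H_E^2$, with
\[
 \psi'(L)=\theta+L\bigl(w''(L)+\delta^{(3)}\theta\bigr)=\theta-Lr
 \quad\text{and}\quad\psi''=2w''+xw'''+\delta^{(3)}\theta.
\]
Integrating by parts and using $\int_0^Lw''\,dx=\theta$, we get
\begin{align*}
 \Real a_0(w,\psi)
 &=\tfrac32\|w''\|_{L^2}^2+\tfrac L2|w''(L)|^2+2\delta^{(3)}|\theta|^2-\delta^{(3)}L\Real(\theta\overline r)\\
 &\ge\tfrac32\|w\|_{a_0}^2-CR\|U\|.
\end{align*}
The choice $\phi=\psi$ in \eqref{eq:A3} then gives
\[
 \Real(v_t,\psi)_{L^2}\le-\tfrac32\|w\|_{a_0}^2+CR\bigl(R+\|U\|\bigr).
\]

\emph{Kinetic term.} The function $t\mapsto\psi$ is of class $C^1$ in $L^2(0,L)$, with $\psi_t=xv'+\frac12\delta^{(3)}v'(L)x^2$. Hence
\[
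 \Real(v,\psi_t)_{L^2}\le-\tfrac12\|v\|_{L^2}^2+\tfrac L2|v(L)|^2+CR\|U\|.
\]
Adding the last two inequalities and using $\|z\|_{\Ms}\le R$, we find
\[
 K'\le-2E+CR\bigl(R+\|U\|\bigr)\le-E+CR^2.
\]
So \eqref{eq:multiplier} holds. The decay and optimality steps in the proof of Theorem~\ref{thm:main} use only \eqref{eq:multiplier}, the bound $|K|\le CE$, contractivity and Corollary~\ref{cor:plateau}. They therefore apply unchanged.
\end{proof}

\end{document}
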